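# A SHORT PROOF OF TAMM'S THEOREM ON ESTIMATING A LOCAL MINIMUM OF A PROBABILITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that a probability function $v(x)=P\{f(x,\xi)<0\}$, $x\in R^n$, is to be minimized, while the random vector $\xi\in R^s$ is known only through a sample. One may then minimize a smooth estimate $v_k$ of $v$. Tamm [1] studied an estimate built from the kernel distribution function of [2]. Theorem 1 of [1] bounds from below the probability that $v_k$ has a local minimum point within distance $\varepsilon$ of a nondegenerate local minimum point $x^*$ of $v$. The proof there uses surface integrals to show that the expected gradient and Hessian of $v_k$ converge, and then appeals to a general approximation theorem from [3].

Here the theorem is proved, with its original constants, by comparing values of $v_k$. The proof uses one finite covering and Markov's inequality. It needs no convergence of derivatives, no approximation theorem and no uniform law of large numbers. The accuracy $\varepsilon$ is fixed before the sample size is taken large. An example in Section 4 shows that the theorem is false with the opposite order of quantifiers.

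The tools are classical. The covering by lower envelopes is due to Wald [4], and its combination with exponential estimates appears in Bahadur [5]. Exponential bounds for solutions of stochastic programs are given in [6]. For smoothed probability functions the closest work is that of Peña-Ordieres, Luedtke and Wächter [7, Theorem 3.4]. For kernels with compact support they treat the smoothing constant as an additional parameter, as is done below, and deduce almost sure uniform convergence on compact sets from a uniform law of large numbers. That theorem gives no rate. The point of the present note is that Wald's one-sided argument already yields Tamm's quantitative statement.

**2.** Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, let $M$ be a continuously differentiable distribution function, and let $h_k>0$, $h_k\to0$. The estimate is

$$v_k(x)=\frac1k\sum_{i=1}^k g_k(x,\xi_i),\qquad g_k(x,y)=M\left(-\frac{f(x,y)}{h_k}\right).$$

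The function $f$ is taken to be continuous in each argument separately. Continuity in $y$ is assumed in [1], and continuity in $x$ is implicit there in the use of $f'_x$. Remark 2 shows that Theorem 1 holds even without the latter.

Clearly $0\le g_k\le1$, and the functions $v_k$ and $Ev_k$ are continuous. As $k\to\infty$ and $x\to z$,

$$g_k(x,y)\to1\ \text{ if } f(z,y)<0,\qquad g_k(x,y)\to0\ \text{ if } f(z,y)>0. \tag{1}$$

We also need a standard estimate. If $|\psi|\le1$ and $E\psi(\xi)\ge\mu>0$, then Markov's inequality and the bound $e^{-u}\le1-u+u^2$, $|u|\le1$, give

$$P\Big\{\sum_{i=1}^k\psi(\xi_i)\le0\Big\}\le\big(Ee^{-\mu\psi(\xi)/2}\big)^k\le(1-\mu^2/4)^k. \tag{2}$$

**Lemma 1.** *Let $P\{f(x^*,\xi)=0\}=0$, and let $K$ be a nonempty compact set on which $v>v(x^*)$. Then there is $a>0$ such that, for all sufficiently large $k$,*

$$\min_K Ev_k>Ev_k(x^*)\qquad\text{and}\qquad P\{\min_K v_k\le v_k(x^*)\}\le e^{-ak}.$$

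Proof. For $z\in K$ and $j=1,2,\ldots$ put

$$\psi_{z,j}(y)=\inf\{g_k(x,y)-g_k(x^*,y):\ k\ge j,\ \|x-z\|<1/j\}.$$

As an infimum of continuous functions, $\psi_{z,j}$ is upper semicontinuous and hence Borel. It takes values in $[-1,1]$ and is nondecreasing in $j$. By (1),

$$\lim_{j\to\infty}\psi_{z,j}(y)\ge\mathbf 1\{f(z,y)<0\}-\mathbf 1\{f(x^*,y)\le0\}.$$

At $y=\xi$ the right-hand side has mean $v(z)-v(x^*)>0$. By bounded convergence, $E\psi_{z,j}(\xi)>0$ for some $j=j(z)$.

Finitely many of the balls $\|x-z\|<1/j(z)$ cover $K$. Let $\psi_1,\ldots,\psi_N$ be the corresponding functions, and let $\mu>0$ be the least of their means. Once $k$ exceeds the $N$ numbers $j(z)$, every $x\in K$ has an index $l$ such that

$$g_k(x,y)-g_k(x^*,y)\ge\psi_l(y)\quad\text{for all } y.$$

Taking expectations gives the first assertion. Averaging over the sample shows that $\min_K v_k\le v_k(x^*)$ is possible only if $\sum_i\psi_l(\xi_i)\le0$ for some $l$. By (2), this has probability at most $N(1-\mu^2/4)^k$, so $a=\mu^2/5$ will do. ∎

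**3.** We now turn to the problems

$$\min_{x\in R^n}Ev_k(x) \tag{3}$$

and

$$\min_{x\in R^n}v_k(x). \tag{4}$$

The assumptions of [1] are listed with their original numbers (A2 enters only through A3). We write $w(x,t)=P\{f(x,\xi)<t\}$ and $\operatorname{var}X=E\|X-EX\|^2$. Primes on $g_k$ denote derivatives in $x$.

A1. The distribution $M$ has finite first and second moments.

A3. For each $x$, the function $w(x,\cdot)$ has a bounded second derivative. In particular, $P\{f(x,\xi)=0\}=0$.

A4, A5. The derivatives $w'_x$ and $w''_{xx}$ exist and have bounded second derivatives in $t$.

A6. The point $x^*$ minimizes $v$ on $U=\{x:\|x-x^*\|<\delta\}$.

A7. The Hessian $v''(x^*)$ exists, and $u^Tv''(x^*)u\ge m\|u\|^2$ for all $u$, where $m>0$.

A8. For some integer $r$ and some $c$ with $\operatorname{var}c(\xi)<\infty$,

$$\|g''_k(x^1,y)-g''_k(x^2,y)\|\le c(y)h_k^{-r}\|x^1-x^2\|,\qquad x^1,x^2\in U.$$

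A9. For all sufficiently large $k$ and all $x\in U$,

$$\operatorname{var}g'_k(x,\xi)\le\sigma_1^2h_k^{-r},\qquad \operatorname{var}g''_k(x,\xi)\le\sigma_2^2h_k^{-r}.$$

A10. $kh_k^r\to\infty$.

By A6 and A7 we have $v'(x^*)=0$, and Taylor's formula gives $\rho\in(0,\delta)$ such that

$$0<v(x)-v(x^*)<1\qquad\text{for } 0<\|x-x^*\|\le\rho. \tag{5}$$

Let $B$ be the closed ball $\|x-x^*\|\le\rho$. The next lemma is obvious if $\sigma_1\ne0$ and $r\ge0$. Its only purpose is to exclude the other values of these constants.

**Lemma 2.** *If* A3 *and* A6–A9 *hold, then $\liminf_{k\to\infty}\sigma_1^2h_k^{-r}>0$.*

Proof. Fix $u$ with $\|u\|=\rho$ and put

$$D_k=g_k(x^*+u,\xi)-g_k(x^*,\xi)=\int_0^1u^Tg'_k(x^*+tu,\xi)\,dt.$$

The Cauchy–Schwarz inequality and A9 give $\operatorname{var}D_k\le\rho^2\sigma_1^2h_k^{-r}$ for large $k$. By (1) and A3, $D_k$ converges boundedly and almost surely to

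$$D=\mathbf 1\{f(x^*+u,\xi)<0\}-\mathbf 1\{f(x^*,\xi)<0\}.$$

The variable $D$ is integer-valued, and $0<ED<1$ by (5). Hence $\operatorname{var}D_k\to\operatorname{var}D>0$. ∎

**Theorem 1** (Tamm). *Assume* A1 *and* A3–A10. *Fix nonzero constants $\delta_1,\delta_2,\delta_3$ with $0<\delta_1<m$, $0<\delta_1+\delta_2<m$, $\delta_3>0$, and fix $\varepsilon$ with $0<\varepsilon<(m-\delta_1-\delta_2)/(2Ec(\xi))$. Then the following hold for all sufficiently large $k$.*

1) *Problem* (3) *has a local solution $\bar x_k$.*

2) *There is a random point $x_k^*$, not depending on $\varepsilon,\delta_1,\delta_2,\delta_3$, that is a local solution of* (4) *with probability at least*

$$1-\frac1{kh_k^r}\left(\frac{\sigma_2^2}{\delta_2^2}+\frac{\operatorname{var}c(\xi)}{\delta_3^2}+\frac{16\sigma_1^2[Ec(\xi)+\delta_3]^2}{(m-\delta_1-\delta_2)^4}\right)>0.$$

3) *The probability that $x_k^*$ is a local solution of* (4) *and satisfies $\|x_k^*-x^*\|\le\varepsilon$ is at least*

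$$1-\frac1{kh_k^r}\left(\frac{\sigma_2^2}{\delta_2^2}+\frac{\operatorname{var}c(\xi)}{\delta_3^2}+\frac{16\sigma_1^2}{\varepsilon^2[2(m-\delta_1-\delta_2)-\varepsilon Ec(\xi)]^2}\right).$$

Proof. Let $\bar x_k$ and $x_k^*$ be minimum points on $B$ of $Ev_k$ and $v_k$, respectively. We may take $x_k^*$ measurable, since a function that is continuous on a compact subset of $R^n$ and measurable in the sample has a measurable minimum point [8, Lemma 2].

By A3 and (5), Lemma 1 applies to

$$K=\{x:\ \min(\varepsilon,\rho)\le\|x-x^*\|\le\rho\}.$$

Thus, for large $k$, we have $\bar x_k\notin K$, and $x_k^*\notin K$ with probability at least $1-e^{-ak}$. A minimum point on $B$ that lies outside $K$ is interior to $B$, so it is a local solution. This proves 1) and shows that

$$P\{x_k^*\text{ is a local solution of (4) and }\|x_k^*-x^*\|<\varepsilon\}\ge1-e^{-ak}. \tag{6}$$

The bounds in 2) and 3) both have the form $1-C/(kh_k^r)$, where $C\ge b\sigma_1^2$ and $b>0$ does not depend on $k$. By Lemma 2, for large $k$ the quantity $C/(kh_k^r)$ is at least a fixed positive multiple of $1/k$, and therefore exceeds $e^{-ak}$. So (6) implies both bounds. They are positive for large $k$ by A10. ∎

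In the setting of Section 2, the proof of 1) and (6) used only that $x^*$ is a strict local minimum point of $v$ and that $P\{f(x^*,\xi)=0\}=0$. Under these conditions (6) holds for every sequence $h_k\to0$ and every fixed $\varepsilon>0$, for some $a>0$ and all large $k$. The Borel–Cantelli lemma then gives $x_k^*\to x^*$ almost surely.

**4.** Two remarks concern the formulation of the theorem. Neither is used above.

**Remark 1.** *The threshold for $k$ in* 3) *cannot be chosen independently of $\varepsilon$.*

Let $n=s=1$, let $\xi$ have the standard normal distribution function $\Phi$, and take

$$M=\Phi,\qquad h_k=\frac1{\ln(k+2)},\qquad f(x,y)=\frac{y-2+\cos x}{2+\sin x}.$$

Then $w(x,t)=\Phi(2-\cos x+t(2+\sin x))$ has bounded derivatives of every order, and $x^*=0$ minimizes $v$, with $v''(0)=\Phi'(1)>0$. Moreover,

$$|\partial_x^jg_k(x,y)|\le C(1+|y|)^3h_k^{-j},\qquad j=1,2,3.$$

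Hence all the assumptions hold with $r=4$. Since a sum of independent normal variables is normal,

$$Ev_k(x)=\Phi\left(\frac{2-\cos x}{\sqrt{1+h_k^2(2+\sin x)^2}}\right),\qquad\text{so}\qquad Ev'_k(0)\sim-2\Phi'(1)h_k^2.$$

For $\varepsilon_k=k^{-1/4}$ we have

$$E\max_{|x|\le\varepsilon_k}|v'_k(x)-Ev'_k(0)|\le\varepsilon_kE\sup_x|v''_k(x)|+\sqrt{\operatorname{var}v'_k(0)}=O(k^{-1/4}h_k^{-2})=o(h_k^2).$$

By Markov's inequality, the probability that $v_k$ has any stationary point in $[-\varepsilon_k,\varepsilon_k]$ tends to $0$. But at $\varepsilon=\varepsilon_k$ the bound in 3) equals $1-O(k^{-1/2}h_k^{-4})$, which tends to $1$.

**Remark 2.** *Theorem 1 remains true if $f$ is not assumed continuous in $x$.*

By A8, the functions $g_k(\cdot,y)$ are still continuous on $U$. The only other use of continuity in $x$ was the first limit in (1), in the proof of Lemma 1.

Suppose $M(0)<1$, and let $z\in U$, $f(z,y)<0$. Choose $\eta>0$ with $M(\eta)<1$, and then $j$ with $g_j(z,y)>M(\eta)$. This inequality persists for $x$ near $z$. There $f(x,y)<-\eta h_j$, and the required limit follows.

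Suppose $M(0)=1$, and let $K$ be as in the proof of Theorem 1. Now $Ev_k\ge v$, while $Ev_k(x^*)\to v(x^*)$ and $v$ is continuous by A4. So for some $\mu\in(0,1)$ and all large $k$ we have $Ev_k-Ev_k(x^*)\ge2\mu$ on $K$.

By A8, the quadratic Taylor polynomial of $g_k(\cdot,y)$ at $x^*$ is bounded in absolute value on $B$ by $1+\rho^3c(y)h_k^{-r}$. Equivalence of norms on quadratic polynomials, together with A8 again, gives

$$\max_B\|g'_k(\cdot,y)\|\le C(1+c(y)h_k^{-r}).$$

By A10 and Markov's inequality, $v_k$ is therefore $k^3$-Lipschitz on $B$, except on an event of probability $O(k^{-2})$.

Take a $\mu k^{-3}$-net of $O(k^{3n})$ points in $K$. Outside the exceptional event, $\min_Kv_k\le v_k(x^*)$ forces $v_k(z)-v_k(x^*)\le\mu$ at some point $z$ of the net. For each $z$ this has probability at most $(1-\mu^2/16)^k$, by (2) applied to $\psi=[g_k(z,\cdot)-g_k(x^*,\cdot)-\mu]/2$. Thus the conclusions of Lemma 1 hold with $O(k^{-2})$ in place of $e^{-ak}$. This suffices, since the proof of Theorem 1 needs only $o(1/k)$.

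## SUMMARY

Tamm's theorem on local minimum points of a smoothed estimate of a probability function is proved by a finite covering argument, under its original assumptions and with its original constants, for each fixed accuracy $\varepsilon$ and all sufficiently large samples. An example shows that the required sample size must in general depend on $\varepsilon$.
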